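# PTF Testing Lower Bounds for Planted Subgraphs with the Optimal Degree Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Add to $G(n,1/2)$ a randomly placed copy of a graph $\Gamma$ with at most $\sigma^2/2$ edges and maximum degree at most $\sigma$, where $\sigma=o(\sqrt n)$. We show that, for fixed $\epsilon>0$, polynomial threshold function (PTF) tests of degree at most $(c_*-\epsilon)\log_2^2(n/\sigma^2)$ have vanishing advantage. Here $c_*=0.759\ldots$ is an explicit constant. It cannot be increased: for a clique of size $K$ with $\log n\ll K\ll\sqrt n$, the least degree of a successful test is $(c_*+o(1))\log_2^2(n/K^2)$. The earlier lower bound reached degree of order $\log n/\log\log n$ and required $\sigma\le n^{1/2-\Omega(1)}$. Our lower bound follows from a finite-$n$ inequality that holds for every template and allows the planted coordinates to be set adversarially. For certain sparse random templates it gives degree lower bounds $n^{\Omega(1)}$ that are tight up to constant factors. The proofs are self-contained.

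## 1 Model, conditions, and main results

### 1.1 Edge planting and the optimal degree

We use the model of [1]. The template $\Gamma=\Gamma_n$ is a simple graph with at most $n$ vertices, $m\ge1$ edges, and maximum degree $\Delta_\Gamma$. Write $E_n=\binom{[n]}2$. The null law $\mathbb Q_n$ is $G(n,1/2)$. A sample from the planted law $\mathbb P_{\Gamma,n}$ is the union of a null graph with $\pi(E(\Gamma))$, for an independent uniform injection $\pi:V(\Gamma)\hookrightarrow[n]$. Set

$$\mathrm{Adv}_{n,\Gamma}(d)=\sup_{\deg f\le d}\big|\mathbb P_{\Gamma,n}(f>0)-\mathbb Q_n(f>0)\big|,$$

where $f$ ranges over all real polynomials in the adjacency entries.

Throughout, $\sigma=\sigma_n$ is any number satisfying

$$2m\le\sigma^2,\qquad \Delta_\Gamma\le\sigma. \tag{S}$$

The letter $C$ denotes absolute constants, and $\log$ without a subscript is the natural logarithm. Let $H_2$ be the binary entropy in bits, and define

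$$c_*=\min_{0<\rho\le1/2}\frac{2\rho}{H_2(\rho)^2}.$$

Let $\rho_*$ be a minimizer. Numerically, $\rho_*\approx0.2415$ and $c_*\approx0.7594$.

**Theorem 1.1** (Edge-count and maximum-degree criterion)**.** *Fix $0<\epsilon<c_*$. Assume* (S) *with $\sigma_n=o(\sqrt n)$. If*

$$d_n\le(c_*-\epsilon)\log_2^2(n/\sigma_n^2),$$

*then $\mathrm{Adv}_{n,\Gamma_n}(d_n)\to0$, uniformly over the templates satisfying* (S).

**Theorem 1.2** (Sharp degree for cliques)**.** *Let $\Gamma_n$ be a clique on $K=K_n$ vertices, where $K/\log n\to\infty$ and $K=o(\sqrt n)$. For fixed $0<\epsilon<c_*$,*

$$\mathrm{Adv}_{n,\Gamma_n}(d_n)\longrightarrow\begin{cases}0&\text{if } d_n\le(c_*-\epsilon)\log_2^2(n/K^2),\\ 1&\text{if } d_n\ge(c_*+\epsilon)\log_2^2(n/K^2).\end{cases}$$

The main theorem of [1] assumes (S) with $\sigma=n^{1/2-\kappa}$, for fixed $0<\kappa<1/2$, and reaches degree $\min\{\kappa,1/100\}\log n/\log\log n$. Under the same assumption, Theorem 1.1 reaches degree

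$$(4c_*\kappa^2-\epsilon)\log_2^2n$$

for any fixed $\epsilon>0$. By Theorem 1.2, the constant $4c_*\kappa^2$ is optimal for every such $\kappa$.

### 1.2 A pattern-count condition

Individual templates can require much larger degree than cliques do. For $U\subseteq V(\Gamma)$, let $e(U)$ be the number of edges of $\Gamma$ inside $U$. Write $\binom N{\le d}=\sum_{j\le d}\binom Nj$, and put

$$\Theta_\Gamma(d)=\max_{\varnothing\ne U\subseteq V(\Gamma)}\binom{e(U)}{\le d}^{1/|U|}\ \ge1.$$

**Theorem 1.3** (Pattern-count criterion)**.** *Assume* (S)*, and let $f$ have degree at most $d$, where $d\ge1$. Draw a null graph and an independent uniform injection $\pi$. Except with probability at most*

$$Cd^3\left(\frac{\sigma^2\,\Theta_\Gamma(d)}n\right)^{1/18}, \tag{1.1}$$

*the test $\mathbf 1_{\{f>0\}}$ takes the same value on all graphs that agree with the null graph outside $\pi(E(\Gamma))$. In particular,* (1.1) *bounds $\mathrm{Adv}_{n,\Gamma}(d)$.*

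The same parameter also gives a sufficient condition for detection.

**Corollary 1.4** (Polynomial degrees and a partial converse)**.** *Assume* (S) *and fix $\epsilon>0$.*

*(a) If $\Theta_{\Gamma_n}(d_n)\le n^{1-\epsilon}/\sigma_n^2$ and $d_n\le n^{\epsilon/60}$, then $\mathrm{Adv}_{n,\Gamma_n}(d_n)\to0$.*

*(b) If $\Theta_{\Gamma_n}(d_n)\ge2n$, then $\mathrm{Adv}_{n,\Gamma_n}(2d_n)\to1$.*

Section 9.2 applies this to a typical template drawn from $G(\lfloor n^a\rfloor,n^{-b})$, with fixed $0<a<1/2$ and sufficiently small fixed $b>0$. The least degree of a successful test then has order $n^b\log^2n$.

### 1.3 Proof strategy

Planting changes $f$ by a sum of terms, one for each small set of template vertices. Each term is bounded by a local Fourier weight of $f$ (Section 3). We compare these weights with the value of $f$ at the observed graph. A comparison with the variance would not suffice, because the variance can be far larger than the typical squared value.

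Section 4 shows that all iterated differences of a polynomial along a sparse random set of coordinates are small relative to its value. The loss is polynomial in the degree. Section 5 applies this twice, to coordinates that switch template vertices on and off. The result bounds the response of $f$ to *random* edge patterns on a random blow-up of $\Gamma$.

A local weight may be carried by rare patterns. However, the blow-up contains many copies of each template vertex, so rare patterns do occur in it. Section 6 makes this precise by a truncated second-moment argument and transfers the bound to the planted copy. Besides the pattern count $\Theta_\Gamma(d)$, the cost per vertex is polynomial in $d$ and in the inverse error probability. This is why the leading constant survives.

### 1.4 Related work and scope

The closest earlier result is [1], which uses a coupling estimate, a regularity tree, and the Carbery–Wright inequality. From it we take the model and the count of tree embeddings in Lemma 2.1. PTF tests have also been studied for non-Gaussian component analysis [4] and for noisy random lifts [16]. The papers [3, 9] derive rigorous consequences of low-degree bounds for noisy distributions under structural assumptions.

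More is known about *strong separation* by polynomial values. Its failure does not in itself imply the failure of threshold tests. For $K\le n^{1/2-\Omega(1)}$, strong separation of planted clique is impossible at degree $o(\log^2n)$; see [13]. Buckser and Wein [2] achieve it at degree $O(\log^2n)$ whenever $K\ge(2+\epsilon)\log_2n$. Kunisky and Mao [12] analyze sums of signed subgraph counts over large graph families. Our clique test is of this kind, with a family chosen to attain $c_*$. For general templates, the roles of edge count, maximum degree, and subgraph density are studied in [6, 17].

Lemma 4.1 multiplies the space of low-degree functions by the given polynomial and compares dimensions. This idea comes from the argument presented by Grebennikov [8] and from OpenAI's proof of the asymptotic Gotsman–Linial conjecture [14]. We need vector-valued and multiplicative statements, and we prove them directly. The random-block step in Lemma 4.2 is due to Peres [15] and was used for PTFs in [5]. Earlier restriction lemmas for polynomials appear in [10] for the cube and in [11] for Gaussian space; the latter also compares derivatives with the value of the polynomial. The constraint imposed in Lemma 6.1 is a form of the spread condition used in [7].

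The constant $c_*$ is optimal for cliques in the stated range, and hence for the class (S) when $\log n\ll\sigma\ll\sqrt n$. For an arbitrary individual template there is a gap between the two parts of Corollary 1.4. The results concern PTF tests only, and the exponents in (1.1) are not optimized.

## 2 From graph structure to pattern counts

**Lemma 2.1** (Sets without isolated vertices)**.** *Under* (S)*, at most $(4\sigma)^v$ sets $U\subseteq V(\Gamma)$ of size $v$ induce a graph without isolated vertices.*

*Proof.* Such a graph has a spanning forest whose components have at least two vertices. Rooting and ordering the forest gives a plane forest on $v$ vertices. These are counted by a Catalan number, which is at most $4^v$. A tree on $j\ge2$ vertices has at most $2m\Delta_\Gamma^{j-2}\le\sigma^j$ embeddings in $\Gamma$: place one edge, and then attach the other vertices one at a time. Multiply over the components. $\square$

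**Lemma 2.2** (Entropy bound)**.** *For integers $N\ge0$ and $d\ge1$,*

$$\log_2\binom N{\le d}\le\sqrt{2Nd/c_*}.$$

*Consequently, every template satisfies $\log_2\Theta_\Gamma(d)\le\sqrt{d/c_*}$.*

*Proof.* We may assume $N\ge1$. Put $\rho=\min\{d/N,1/2\}$. The usual entropy bound on binomial sums and the definition of $c_*$ give

$$\log_2\binom N{\le d}\le NH_2(\rho)\le N\sqrt{2\rho/c_*}\le\sqrt{2Nd/c_*}.$$

For the second assertion, use $e(U)\le|U|^2/2$. $\square$

## 3 Fourier preliminaries and local weights

### 3.1 Restrictions and differences

Functions on $\{-1,1\}^M$ may take values in a finite-dimensional real Hilbert space. Write $F=\sum_S\hat F(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Under the uniform measure,

$$\|F\|_2^2=\sum_S\|\hat F(S)\|^2,\qquad \operatorname{Var}F=\sum_{S\ne\varnothing}\|\hat F(S)\|^2.$$

Let $x^R$ be $x$ with the coordinates in $R$ negated, and put $x^i=x^{\{i\}}$. The iterated difference

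$$\nabla_AF(x)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}F(x^R)$$

satisfies

$$\nabla_AF=(-2)^{|A|}\sum_{S\supseteq A}\hat F(S)\chi_S,\qquad F(x^A)=\sum_{R\subseteq A}\nabla_RF(x). \tag{3.1}$$

For $J\subseteq[M]$, let $F_J(x)$ be the function on $\{-1,1\}^J$ obtained by fixing the other coordinates according to $x$. We regard it as a vector in $L^2$. If $F$ is nowhere zero and has degree at most $D$, then the same holds for the map $x\mapsto F_J(x)$. This map depends only on the coordinates outside $J$.

### 3.2 An expansion over template vertices

Encode graphs by $x\in\{-1,1\}^{E_n}$, with $+1$ for an edge. In Sections 3, 5, and 6, fix a nowhere-zero real function $f$ on this cube, of degree at most $d$ with $d\ge1$. Abbreviate $\Theta=\Theta_\Gamma(d)$.

A *site* is an element of $\Omega=V(\Gamma)\times[n]$. A *link* is a pair of sites $\{(a,u),(a',u')\}$ with $\{a,a'\}\in E(\Gamma)$ and $u\ne u'$. This link *lies over* the edge $\{u,u'\}\in E_n$.

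A *placement* is a set $P=\{(a,\phi(a)):a\in U\}$, where $U\subseteq V(\Gamma)$ and $\phi:U\to[n]$ is injective. Subsets of placements are placements. The $e(U)$ links inside $P$ lie over distinct edges. We identify them with these edges and denote their set by $E(P)$. Thus

$$\binom{|E(P)|}{\le d}\le\Theta^{|P|}. \tag{3.2}$$

The planted injection gives the placement $\Pi=\{(a,\pi(a)):a\in V(\Gamma)\}$, and $E(\Pi)=\pi(E(\Gamma))$.

A set $S\subseteq E(P)$ *spans* $P$ if every site of $P$ belongs to a link of $S$. Let $\mathcal P$ be the family of nonempty placements spanned by some set of at most $d$ links. Each $P\in\mathcal P$ has $2\le|P|\le2d$, and its set $U$ induces no isolated vertex.

Let $x[P\leftarrow y]$ be $x$ with its coordinates in $E(P)$ replaced by those of $y$. Expand

$$f(x[P\leftarrow y])=\sum_{S\subseteq E(P),\ |S|\le d}c_{P,S}(x)\chi_S(y),$$

and define the *local weight*

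$$N_P(x)=\sum_{S\text{ spans }P}c_{P,S}(x)^2.$$

**Lemma 3.1** (Effect of overwriting)**.** *For all $x$, $y$, and $\pi$,*

$$|f(x[\Pi\leftarrow y])-f(x)|\le\sum_{P\in\mathcal P,\ P\subseteq\Pi}(4\Theta)^{|P|/2}N_P(x)^{1/2}.$$

*Proof.* By Möbius inversion, the difference equals $\sum_{\varnothing\ne P\subseteq\Pi}M_P$, where

$$M_P=\sum_{R\subseteq P}(-1)^{|P\setminus R|}f(x[R\leftarrow y])=\sum_Sc_{P,S}(x)\sum_{R\subseteq P}(-1)^{|P\setminus R|}\chi_S(x[R\leftarrow y]).$$

If $S$ misses a site of $P$, the last character does not depend on whether that site is in $R$, and the inner sum vanishes. Hence $M_P=0$ unless $P\in\mathcal P$. For $P\in\mathcal P$, Cauchy–Schwarz and (3.2) give

$$|M_P|\le2^{|P|}\sum_{S\text{ spans }P}|c_{P,S}(x)|\le2^{|P|}\Theta^{|P|/2}N_P(x)^{1/2}.\qquad\square$$

### 3.3 A random estimator of the local weight

Give each link $\ell$ a table of four uniform signs $Z_\ell(T)$, indexed by the subsets $T\subseteq\ell$. All these signs are independent. For $c\subseteq\Omega$, let $x[P\leftarrow Z(c)]$ be obtained from $x$ by assigning $Z_\ell(c\cap\ell)$ to the edge under each link $\ell\subseteq P$. For $P\in\mathcal P$, define

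$$\Psi_P(x,Z)=\sum_{R\subseteq P}(-1)^{|P\setminus R|}f\big(x[P\leftarrow Z(R)]\big). \tag{3.3}$$

**Lemma 3.2** (Moments of the estimator)**.** *For fixed $x$ and $P,P'\in\mathcal P$,*

$$\mathbb E_Z\Psi_P^2=2^{|P|}N_P(x),\qquad \mathbb E_Z[\Psi_P^2\Psi_{P'}^2]\le(2\Theta)^{|P\cap P'|}\,\mathbb E_Z\Psi_P^2\;\mathbb E_Z\Psi_{P'}^2.$$

*Proof.* Nonspanning sets cancel as before, so

$$\Psi_P=\sum_{S\text{ spans }P}\ \sum_{R\subseteq P}(-1)^{|P\setminus R|}c_{P,S}(x)\prod_{\ell\in S}Z_\ell(R\cap\ell).$$

Since $S$ spans $P$, the monomial determines both $S$ and $R$. Orthogonality gives the first identity.

Put $Q=P\cap P'$, and let $Z_Q$ consist of the tables of the links inside $Q$. Group the monomials of $\Psi_P$ according to their factors outside $Z_Q$. These factors determine $S\setminus E(Q)$. They also determine $R\setminus Q$, because each site of $P\setminus Q$ lies on a link of $S\setminus E(Q)$. By (3.2), each group therefore has at most $(2\Theta)^{|Q|}$ members.

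Conditional on $Z_Q$, different groups are orthogonal. Cauchy–Schwarz within each group gives

$$\mathbb E[\Psi_P^2\mid Z_Q]\le(2\Theta)^{|Q|}\,\mathbb E\Psi_P^2.$$

The links common to $P$ and $P'$ lie inside $Q$. Thus $\Psi_P$ and $\Psi_{P'}$ are independent given $Z_Q$, and the second assertion follows. $\square$

## 4 A restriction estimate polynomial in the degree

In this section, $F$ is a nowhere-zero Hilbert-valued function on $\{-1,1\}^M$ of degree at most $D$, where $D\ge1$. The point $X$ is uniform. For nonzero vectors, put

$$r(a,b)=\frac{\|a-b\|}{\|a\|+\|b\|}\in[0,1].$$

### 4.1 Stability of directions and of values

**Lemma 4.1** (Stability of directions)**.**

$$\sum_{i=1}^M\mathbb E\sin^2\angle\big(F(X),F(X^i)\big)\le4D\sqrt M.$$

*Proof.* Let $\mathsf A$ be the adjacency matrix of the cube, and define $\mathsf B_{xy}=\mathsf A_{xy}\cos\angle(F(x),F(y))$. List their eigenvalues in decreasing order as $(\alpha_j)$ and $(\beta_j)$. Recall that $\mathsf A\chi_S=(M-2|S|)\chi_S$.

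Let $q$ be real-valued of degree at most $k$, and put $\varphi(x)=q(x)\|F(x)\|$. Since $qF$ has degree at most $k+D$,

$$\varphi^\top\mathsf B\varphi=\sum_{x,y}\mathsf A_{xy}\langle q(x)F(x),q(y)F(y)\rangle\ge(M-2k-2D)\,\varphi^\top\varphi.$$

These functions $\varphi$ form a space of dimension $\binom M{\le k}$. If $\alpha_j=M-2k$, this dimension is at least $j$. The Courant–Fischer principle therefore gives $\beta_j\ge\alpha_j-2D$.

It follows that

$$\beta_j^2\ge\alpha_j^2-4D|\alpha_j|$$

whenever $\alpha_j\ge0$. Indeed, we may square the preceding inequality if $\alpha_j\ge2D$, and otherwise the right side is nonpositive. The cube is bipartite, so both spectra are symmetric about zero. The displayed inequality thus holds for all $j$.

Average over $j$. The mean of $\alpha_j^2$ is $M$, and so the mean of $|\alpha_j|$ is at most $\sqrt M$. The mean of $\beta_j^2$ is $\sum_i\mathbb E\cos^2\angle(F(X),F(X^i))$. This proves the lemma. $\square$

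Lemma 4.1 says nothing about a real-valued $F$. Applying it to the vector-valued maps $F_J$ recovers both sign and magnitude.

**Lemma 4.2** (Stability of values)**.** *For an independent uniform index $i\in[M]$,*

$$\mathbb E\,r(F(X),F(X^i))^2\le50DM^{-1/6}. \tag{4.1}$$

*If $R$ is independent of $X$ and contains each coordinate independently with probability $\delta'\le\delta$, where $0<\delta\le1$, then*

$$\mathbb E\,r(F(X),F(X^R))^2\le60D\delta^{1/6}. \tag{4.2}$$

*Proof.* For (4.1), we may assume $M\ge4$. Put $t=\lceil M^{1/6}\rceil\le M/2$, and choose a uniform sequence of distinct indices $i_1,\dots,i_t$. Let $G_k=F_{\{i_1,\dots,i_k\}}$. Let $\mathsf O$ be the orthogonal projection onto functions odd in coordinate $i_1$, and put

$$a_k(x)=\frac{\|\mathsf OG_k(x)\|}{\|G_k(x)\|}.$$

At the two ends of this sequence,

$$a_1(x)^2=\frac{\|F(x)-F(x^{i_1})\|^2}{2(\|F(x)\|^2+\|F(x^{i_1})\|^2)}\ge\tfrac12r(F(x),F(x^{i_1}))^2,\qquad \mathbb Ea_t(X)^2\le\frac Dt.$$

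The last bound holds because $i_1$ is uniform in the set $\{i_1,\dots,i_t\}$, and each Fourier term of $G_t(x)$ involves at most $D$ of these indices.

The number $a_{k+1}(x)^2$ is a weighted average of $a_k(x)^2$ and $a_k(x^{i_{k+1}})^2$. Let $u,u'$ be the unit vectors in the directions of $G_k(x)$ and $G_k(x^{i_{k+1}})$. Then

$$|a_{k+1}(x)-a_k(x)|^2\le\big(\|\mathsf Ou\|-\|\mathsf Ou'\|\big)^2\le\min_\pm\|u\pm u'\|^2\le2\sin^2\angle(u,u').$$

Condition on $i_1,\dots,i_k$ and apply Lemma 4.1 to $G_k$ on its $M-k$ coordinates. The expectation of the left side is at most $8D/\sqrt{M-k}\le12D/\sqrt M$. The triangle inequality in $L^2$ now gives

$$(\mathbb Ea_1^2)^{1/2}\le\sqrt{D/t}+(t-1)\sqrt{12D}\,M^{-1/4}\le5\sqrt D\,M^{-1/12}.$$

This proves (4.1).

For (4.2), form $M'=\lfloor1/\delta\rfloor$ disjoint blocks. Assign each coordinate independently, giving each block probability $\delta'$ and leaving the coordinate unassigned otherwise. For $b\in\{-1,1\}^{M'}$, multiply the coordinates of $X$ in block $j$ by $b_j$, and evaluate $F$ at the resulting point. Given $X$ and the blocks, this is a nowhere-zero function of $b$ of degree at most $D$.

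For uniform $b$, the resulting point is uniform and independent of the blocks. Each block has the law of $R$. Apply (4.1) and use $M'\ge1/(2\delta)$. $\square$

### 4.2 From stability to iterated differences

**Lemma 4.3** (First-level weight)**.** *Let $h$ be a nowhere-zero Hilbert-valued function on a cube. Let $w_1$ and $w_{\ge2}$ be the fractions of $\|h\|_2^2$ on Fourier level one and on levels at least two. For independent uniform $y,y'$,*

$$w_1-8w_{\ge2}\le729\,\mathbb E\,r(h(y),h(y'))^2.$$

*Proof.* Normalize $\|h\|_2=1$. Write $h=\mathbb Eh+h_1+h_{\ge2}$ according to levels, and put $V=\|h_1(y)-h_1(y')\|^2$. Then $\mathbb EV=2w_1$. Expanding the fourth moment of a Rademacher sum gives $\mathbb EV^2\le3(\mathbb EV)^2$. Hence

$$\mathbb E\min\{9,V\}\ge\mathbb E[V-V^2/36]\ge w_1.$$

Fix a nonzero vector $a$ with $\|a\|\le3$. Since $\|a\|+\|b\|\le3\max\{3,\|b-a\|\}$, we have $\min\{3,\|b-a\|\}\le9r(a,b)$. Therefore

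$$\min\{3,\sqrt V\}\le9r(a,h(y))+9r(a,h(y'))+\|h_{\ge2}(y)\|+\|h_{\ge2}(y')\|.$$

Squaring and averaging gives $w_1-8w_{\ge2}\le648\,\mathbb E\,r(a,h(y))^2$. Finally, average over $a=h(y'')$ for an independent uniform $y''$. The condition $\|a\|\le3$ holds with probability at least $8/9$, and $648\cdot9/8=729$. $\square$

**Theorem 4.4** (Relative bound on all differences)**.** *Let $0<\delta\le1$. Let $J$ be independent of $X$ and contain each coordinate independently with probability $\delta$. Then*

$$\mathbb E\min\Bigg\{1,\ \sum_{\varnothing\ne A\subseteq J}(4D)^{-|A|}\frac{\|\nabla_AF(X)\|^2}{\|F(X)\|^2}\Bigg\}\le CD^2\delta^{1/6}. \tag{4.3}$$

*Proof.* Put $g=F_J(X)$ and $\iota=\operatorname{Var}(g)/\|g\|_2^2$.

*Step 1: the restriction has small relative variance.* Keep each element of $J$ independently with probability $p=1/(10D)$. Call the resulting set $J'$, and put $J''=J\setminus J'$. View $g$ as a function $h$ of the coordinates in $J'$, with values in the space of functions of the coordinates in $J''$. Lemma 4.3 gives

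$$\sum_S\frac{\|\hat g(S)\|^2}{\|g\|_2^2}\Big(\mathbf 1_{\{|S\cap J'|=1\}}-8\cdot\mathbf 1_{\{|S\cap J'|\ge2\}}\Big)\le729\,\mathbb E_{y,y'}\,r(h(y),h(y'))^2. \tag{4.4}$$

For $|S|=k$ with $1\le k\le D$, the expectation of the bracket over $J'$ is at least $kp(1-kp)-4k^2p^2\ge p/2$. The left side of (4.4) therefore has expectation at least $(p/2)\mathbb E\iota$.

For the right side, condition only on $J''$. Each other coordinate belongs to $J'$ independently with probability $p\delta/(1-\delta+p\delta)\le\delta$. Thus $h(y)$ and $h(y')$ are the values of $F_{J''}$ at a uniform point and at a copy whose coordinates are flipped independently with probability at most $\delta/2$. Applying (4.2) to $F_{J''}$ yields

$$\mathbb E\iota\le CD^2\delta^{1/6}.$$

*Step 2: pass to a typical point.* Condition on $J$ and on $X$ outside $J$, and put $y=X_J$. We show that the conditional expectation in (4.3) is at most $16\iota$. We may assume $\iota\le1/4$. Then $\|\mathbb Eg\|\ge(\sqrt3/2)\|g\|_2$, and Chebyshev's inequality gives

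$$\Pr\big(\|g(y)\|<\|g\|_2/2\big)\le8\iota.$$

By (3.1),

$$\mathbb E_y\sum_{\varnothing\ne A\subseteq J}(4D)^{-|A|}\|\nabla_Ag(y)\|^2=\sum_S\big((1+1/D)^{|S|}-1\big)\|\hat g(S)\|^2\le2\iota\|g\|_2^2.$$

The event $\|g(y)\|\ge\|g\|_2/2$ thus contributes at most $8\iota$ as well. $\square$

**Remark 4.5.** Suppose that $F$ is itself random, independent of $J$, and that its law is invariant under all translations $x\mapsto x^R$. Then (4.3) holds with $X$ replaced by any fixed point, since the expectation is the same at every point.

## 5 Local weights on a random set of sites

We return to $f$, and let $X$ be uniform on $\{-1,1\}^{E_n}$. Fix $0<\delta\le1$ and put

$$\theta=\frac1{8d},\qquad q_0=\frac1{12d^2\sigma},\qquad q=\delta^3q_0.$$

Independently of $X$ and $Z$, sample the following sets. The set $W_0$ contains each site independently with probability $q_0$. The set $W_1$ keeps each element of $W_0$ independently with probability $\delta$. The sets $J_1$ and $J_2$ are two independent thinnings of $W_1$, again at rate $\delta$. Then $W=J_1\cap J_2$ contains each site independently with probability $q$.

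A link inside $W_0$ is *clean* if no other link inside $W_0$ lies over the same edge. A placement inside $W_0$ is *clean* if all its links are. Put

$$\mathcal C=\{P\in\mathcal P:\ P\subseteq W\text{ and }P\text{ is clean}\}.$$

**Lemma 5.1** (Few collisions)**.** *Every $P\in\mathcal P$ satisfies $\Pr(P\in\mathcal C)\ge q^{|P|}/2$.*

*Proof.* Condition on $P\subseteq W$. Sites outside $P$ still belong to $W_0$ independently with probability $q_0$.

Fix a link of $P$ lying over $\{u,u'\}$. Its endpoints are the only sites of $P$ with second coordinate $u$ or $u'$. Of the other links over this edge, at most $2\Delta_\Gamma$ have one endpoint outside $P$, and at most $2m$ have two. The link therefore fails to be clean with probability at most $2\sigma q_0+\sigma^2q_0^2\le3\sigma q_0$. There are at most $2d^2$ links in $P$, and $6d^2\sigma q_0=1/2$. $\square$

**Proposition 5.2** (Random patterns have little effect)**.**

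$$\mathbb E\min\Bigg\{1,\ \sum_{P\in\mathcal C}\Big(\frac{\theta^3}2\Big)^{|P|}\frac{\Psi_P(X,Z)^2}{f(X)^2}\Bigg\}\le Cd^2\delta^{1/6}.$$

*Proof.* Condition on $W_0$. Identify its subsets with the points of a cube, so that translation is symmetric difference.

*Step 1: attach a switch to each site.* Give each clean link $\ell$ a second table $(Y_\ell(T))_{T\subseteq\ell}$. If $\ell$ lies over $e$, set $Y_\ell(\varnothing)=X_e$, and let the other three entries be fresh independent signs. For $b\subseteq W_0$, define the graph $Y(b)$ by

$$Y(b)_e=\begin{cases}Y_\ell(b\cap\ell)&\text{if a clean link }\ell\text{ lies over }e,\\ X_e&\text{otherwise.}\end{cases}$$

Thus $Y(\varnothing)=X$. For clean $P\in\mathcal P\cup\{\varnothing\}$ and $b,c\subseteq W_0$, put

$$G_P(b,c)=\sum_{R\subseteq P}(-1)^{|P\setminus R|}f\big(Y(b\triangle R)[R\leftarrow Z(c)]\big). \tag{5.1}$$

In each summand, every input coordinate of $f$ depends on at most two bits of $(b,c)$. Hence $\deg G_P\le2d$. Translating $(b,c)$ amounts to permuting the entries within each table $Y_\ell$ and $Z_\ell$. The joint law of the functions $G_P$ is therefore translation invariant.

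*Step 2: bound the values at the origin.* Change the entry $Y_\ell(\ell)$ of every clean link to $Z_\ell(\varnothing)$, and let $Y'(b)$ be the graph read from the modified tables. These tables have the same law as the original ones. Thus $h(b)=f(Y'(b))$ is nowhere zero, has degree at most $2d$, and has a translation-invariant law.

For a clean placement $R$, we have $Y'(R)=Y(R)[R\leftarrow Z(\varnothing)]$. Consequently,

$$h(\varnothing)=f(X),\qquad \nabla_Ph(\varnothing)=G_P(\varnothing,\varnothing).$$

Let $\mathcal C_1$ be the family of clean $P\in\mathcal P$ contained in $W_1$, and put

$$\alpha=\sum_{P\in\mathcal C_1}\theta^{|P|}\frac{G_P(\varnothing,\varnothing)^2}{f(X)^2}.$$

Theorem 4.4 and Remark 4.5, with $D=2d$ and $J=W_1$, give $\mathbb E\min\{1,\alpha\}\le Cd^2\delta^{1/6}$.

*Step 3: bound their differences.* Condition also on $W_1$, and consider the vector-valued function

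$$G(b,c)=\big(\theta^{|P|/2}G_P(b,c)\big)_{P\in\mathcal C_1\cup\{\varnothing\}},\qquad b,c\subseteq W_1.$$

It is nowhere zero, because $G_\varnothing(b,c)=f(Y(b))$. Also $\|G(\varnothing,\varnothing)\|^2=(1+\alpha)f(X)^2$. Write $\nabla^b$ and $\nabla^c$ for differences in the two arguments, and put

$$\beta=\sum_{\substack{R\subseteq J_1,\ Q\subseteq J_2\\(R,Q)\ne(\varnothing,\varnothing)}}\theta^{|R|+|Q|}\frac{\|\nabla^b_R\nabla^c_QG(\varnothing,\varnothing)\|^2}{\|G(\varnothing,\varnothing)\|^2}.$$

The pair $(J_1,J_2)$ selects each coordinate of $(b,c)$ independently with probability $\delta$, and it is independent of $G$. Theorem 4.4 and Remark 4.5 give $\mathbb E\min\{1,\beta\}\le Cd^2\delta^{1/6}$.

*Step 4: recover the estimators.* Let $P\in\mathcal C$. In (5.1), the summand indexed by $R$ depends on $c$ only through $c\cap R$. The operator $\nabla^c_P$ therefore annihilates every summand except $R=P$. At $b=P$, that summand is $f(X[P\leftarrow Z(c)])$. By (3.3) and (3.1),

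$$\Psi_P(X,Z)=\nabla^c_PG_P(P,\varnothing)=\sum_{R\subseteq P}\nabla^b_R\nabla^c_PG_P(\varnothing,\varnothing).$$

Cauchy–Schwarz and $\theta\le1$ give

$$\Big(\frac{\theta^3}2\Big)^{|P|}\Psi_P^2\le\sum_{R\subseteq P}\theta^{|R|+|P|}\big\|\nabla^b_R\nabla^c_PG(\varnothing,\varnothing)\big\|^2.$$

Since $P\subseteq J_1\cap J_2$, each pair $(R,P)$ occurs in the definition of $\beta$. The sum in the proposition is thus at most $(1+\alpha)\beta$. Finally,

$$\min\{1,(1+\alpha)\beta\}\le\min\{1,\alpha\}+2\min\{1,\beta\}.\qquad\square$$

## 6 Truncation and transfer to the planted copy

Proposition 5.2 bounds only a truncated expectation, and individual local weights may be arbitrarily large. The next lemma shows that the planted copy usually avoids the sets responsible for large weights.

**Lemma 6.1** (Comparison of nonnegative sums)**.** *Let $\mathcal F$ be a family of subsets of a finite set $\Omega$, each of size at most $k$, where $k\ge1$. Let $B\ge1$, and let $(\zeta_P)_{P\in\mathcal F}$ be nonnegative random variables with*

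$$\mathbb E\zeta_P\ge\tfrac12,\qquad \mathbb E[\zeta_P\zeta_{P'}]\le B^{|P\cap P'|}.$$

*Let $\Pi\subseteq\Omega$ be random, with $\Pr(R\subseteq\Pi)\le p^{|R|}$ for all $R$, where $0<p\le1/(k^2B)$. Then, for all numbers $a_P\ge0$,*

$$\Pr\Bigg(\sum_{P\in\mathcal F,\ P\subseteq\Pi}a_Pp^{-|P|}\ge1\Bigg)\le48\,\mathbb E\min\Bigg\{1,\sum_{P\in\mathcal F}a_P\zeta_P\Bigg\}.$$

*Proof.* Choose $0\le b_P\le a_P$ to maximize $\mu=\sum_Pb_P$ subject to

$$\sum_{P\supseteq R}b_P\le(kB)^{-|R|}\qquad\text{for every }R\subseteq\Omega,\text{ including }R=\varnothing. \tag{6.1}$$

Put $V=\sum_Pb_P\zeta_P$. Then $\mathbb EV\ge\mu/2$, and

$$\mathbb EV^2\le\sum_Pb_P\sum_{R\subseteq P}B^{|R|}\sum_{P'\supseteq R}b_{P'}\le\mu(1+1/k)^k\le3\mu.$$

Since $\min\{1,V\}\ge V/3-V^2/36$,

$$\mathbb E\min\Big\{1,\sum_Pa_P\zeta_P\Big\}\ge\mathbb E\min\{1,V\}\ge\mu/12. \tag{6.2}$$

Call $R$ *tight* if equality holds in (6.1). The probability that $\Pi$ contains a tight set is at most

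$$\sum_{R\text{ tight}}p^{|R|}\le\sum_{R\text{ tight}}k^{-|R|}\sum_{P\supseteq R}b_P\le\mu(1+1/k)^k\le3\mu.$$

If $\Pi$ contains no tight set, maximality forces $b_P=a_P$ for every $P\subseteq\Pi$ in $\mathcal F$. Moreover, $\mathbb E\sum_{P\subseteq\Pi}b_Pp^{-|P|}\le\mu$. By Markov's inequality, the probability in the lemma is at most $4\mu$. Combine this with (6.2). $\square$

**Proposition 6.2** (Local weights on the planted copy)**.** *Let $X$ and $\pi$ be independent and uniform. For every $\tau\ge\Theta$,*

$$\Pr\Bigg(\sum_{P\in\mathcal P,\ P\subseteq\Pi}\tau^{|P|}N_P(X)\ge f(X)^2\Bigg)\le Cd^3\Big(\frac{\sigma\tau}n\Big)^{1/18}.$$

*Proof.* Put $p=3/n$. A set of $j$ sites is contained in $\Pi$ with probability either zero or

$$\frac1{n(n-1)\cdots(n-j+1)}\le(n!)^{-j/n}\le p^j.$$

In Section 5, choose $\delta$ so that $\theta^3q/p=\tau$. Explicitly,

$$\delta^3=18432\,d^5\sigma\tau/n.$$

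If this requires $\delta>1$, the proposition is trivial for a suitable $C$. Assume $\delta\le1$.

Condition on $X=x$. For $P\in\mathcal P$, put

$$\xi_P=\frac{\Psi_P(x,Z)^2}{2^{|P|}N_P(x)},\qquad \zeta_P=q^{-|P|}\xi_P\mathbf 1_{\{P\in\mathcal C\}},\qquad a_P=(\theta^3q)^{|P|}\frac{N_P(x)}{f(x)^2}.$$

When $N_P(x)=0$, we have $\Psi_P=0$ and set $\xi_P=1$. The family $\mathcal C$ is independent of $Z$, and $\Pr(P,P'\in\mathcal C)\le q^{|P\cup P'|}$. Lemmas 3.2 and 5.1 therefore give

$$\mathbb E\zeta_P\ge\tfrac12,\qquad \mathbb E[\zeta_P\zeta_{P'}]\le(2\Theta/q)^{|P\cap P'|}.$$

Lemma 6.1 applies with $k=2d$ and $B=2\Theta/q$, because

$$k^2Bp=8d^2\theta^3\Theta/\tau\le1.$$

Now $a_Pp^{-|P|}=\tau^{|P|}N_P(x)/f(x)^2$, while $\sum_Pa_P\zeta_P$ is exactly the sum in Proposition 5.2. Averaging over $x$ bounds the required probability by

$$Cd^2\delta^{1/6}\le Cd^3(\sigma\tau/n)^{1/18}.\qquad\square$$

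## 7 Tests for the upper bounds

**Proposition 7.1** (A signed count for cliques)**.** *Let $\Gamma$ be a clique on $K$ vertices. Let $1\le k\le h$ be integers, and put $v=2h+1$ and $L=\binom hk$. Suppose that*

$$K\ge2v,\qquad \gamma:=\frac{4v^2n}{K^2L}\le\frac12.$$

*Then $\mathrm{Adv}_{n,\Gamma}(kv)\ge1-12\gamma$.*

*Proof.* On the vertex set $\mathbb Z/v\mathbb Z$, assign to $a$ the pairs $\{a,a+1\},\dots,\{a,a+h\}$. Each pair is assigned to exactly one endpoint. Let $\mathcal H$ consist of the $L^v$ graphs obtained when every vertex selects $k$ of its assigned pairs. Define

$$T(x)=\sum_{\phi:\mathbb Z/v\mathbb Z\hookrightarrow[n]}\ \sum_{H\in\mathcal H}\chi_{\phi(E(H))}(x).$$

This polynomial has degree $kv$. Write $(K)_j$ for the falling factorial, and put $\mu=(K)_vL^v$. Since $K\ge2v$, we have $(K)_{v-j}\le(2/K)^j(K)_v$ for $0\le j\le v$.

Under the null law, $T$ has mean zero. It has at most $n^vL^v$ terms, and at most $v!$ terms give any one monomial. Its variance is therefore at most $v!\,n^vL^v\le\gamma^v\mu^2$.

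Under the planted law, condition on the vertex set of the clique and substitute $1$ for its edges. No graph in $\mathcal H$ has an isolated vertex, so a term becomes constant exactly when $\phi$ maps into the clique. Thus

$$T=\mu+\sum_{R\ne\varnothing}t_R\chi_R,$$

where $t_R$ counts the terms whose remaining edge set is $R$.

Suppose that $R$ has $j\ge1$ vertices outside the clique. In a term counted by $t_R$, these are exactly the values of $\phi$ outside the clique. This leaves at most $v^j(K)_{v-j}$ choices for $\phi$. Given $\phi$, the set $R$ determines the selections made at those $j$ vertices. Hence

$$t_R\le v^j(K)_{v-j}L^{v-j}\le\mu\Big(\frac{2v}{KL}\Big)^j.$$

The total number of terms with $j$ outside vertices is at most $v^jn^j(K)_{v-j}L^v\le\mu(2vn/K)^j$. The conditional variance therefore satisfies

$$\sum_{R\ne\varnothing}t_R^2\le\mu^2\sum_{j\ge1}\gamma^j\le2\gamma\mu^2.$$

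By Chebyshev's inequality, the two error probabilities of the test $T>\mu/2$ sum to at most $12\gamma$. $\square$

**Proposition 7.2** (A sum of squares for general templates)**.** *If $\Theta_\Gamma(d)\ge2n$, then $\mathrm{Adv}_{n,\Gamma}(2d)\ge1-n^{-2}$.*

*Proof.* Choose $U$ of size $v\ge1$ with $L:=\binom{e(U)}{\le d}\ge(2n)^v$. Since $L\le2^{v^2/2}$, we have $v\ge2\log_2(2n)$. Put

$$T(x)=\sum_{\phi:U\hookrightarrow[n]}\Bigg(\sum_{S\subseteq E(\Gamma[U]),\ |S|\le d}\chi_{\phi(S)}(x)\Bigg)^2.$$

Under the planted law, the term $\phi=\pi|_U$ equals $L^2$, so $T\ge L^2$. Under the null law, $\mathbb ET\le n^vL$. Markov's inequality gives $\mathbb Q_n(T>L^2/2)\le2^{1-v}\le n^{-2}$. $\square$

## 8 Parameter choices and proofs of the main results

*Proof of Theorem 1.3.* Subtracting a sufficiently small positive constant makes $f$ nowhere zero on the cube without changing $\mathbf 1_{\{f>0\}}$. Apply Proposition 6.2 with $\tau=32\sigma\Theta$. Outside an event whose probability is bounded by (1.1),

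$$\sum_{P\in\mathcal P,\ P\subseteq\Pi}\tau^{|P|}N_P(X)<f(X)^2.$$

By Lemma 2.1, at most $(4\sigma)^v$ members of $\mathcal P$ of size $v$ are contained in $\Pi$. Lemma 3.1 and Cauchy–Schwarz then give, simultaneously for all $y$,

$$|f(X[\Pi\leftarrow y])-f(X)|^2\le f(X)^2\sum_{v\ge2}\Big(\frac{16\sigma\Theta}\tau\Big)^v=\tfrac12f(X)^2.$$

All the values $f(X[\Pi\leftarrow y])$ therefore have the sign of $f(X)$. Taking $y$ to be the all-ones vector produces a sample from $\mathbb P_{\Gamma,n}$, which proves the bound on the advantage. $\square$

*Proof of Theorem 1.1.* Constant tests have zero advantage, so assume $d_n\ge1$. Put $\lambda=\log_2(n/\sigma^2)$, which tends to infinity. Since $c_*\le1$, Lemma 2.2 gives

$$\log_2\Theta_\Gamma(d_n)\le\lambda\sqrt{1-\epsilon/c_*}\le(1-\epsilon/2)\lambda.$$

Theorem 1.3 bounds the advantage by $C\lambda^62^{-\epsilon\lambda/36}$. This tends to zero and does not depend on the template. $\square$

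*Proof of Theorem 1.2.* The first assertion is Theorem 1.1 with $\sigma=K$. For the second, put $\lambda=\log_2(n/K^2)$, and fix $\eta>0$ with $(1+\eta)^2c_*<c_*+\epsilon$. In Proposition 7.1, take

$$h=\left\lceil\frac{(1+\eta)\lambda}{H_2(\rho_*)}\right\rceil,\qquad k=\lfloor\rho_*h\rfloor.$$

Then $v=O(\lambda)=o(K)$. Stirling's formula gives $\log_2L=(1+\eta+o(1))\lambda$, so $\gamma\to0$. The degree of the test is

$$kv=(2\rho_*+o(1))h^2=\big((1+\eta)^2c_*+o(1)\big)\lambda^2.$$

This is eventually at most $d_n$. $\square$

*Proof of Corollary 1.4.* In (a), the bound (1.1) is at most $Cn^{\epsilon/20-\epsilon/18}$. Part (b) follows from Proposition 7.2. $\square$

## 9 Examples and interpretation of the conditions

### 9.1 Embedding and degree-moment conditions

The paper [1] also treats the condition that every tree with $j$ edges, $1\le j\le2d$, has at most $n^{(1/2-\kappa)(j+1)}$ embeddings in $\Gamma$. Its degree-moment condition implies this one.

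Put $j=\lceil1/\kappa\rceil$ and suppose $2d\ge j$. Applying the condition to an edge and to a star with $j$ leaves gives

$$2m\le n^{1-2\kappa},\qquad \Delta_\Gamma\le j+n^{(1/2-\kappa)(1+\kappa)}.$$

For large $n$, (S) then holds with $\sigma=n^{1/2-\kappa/2}$. Theorem 1.1 covers these templates up to degree $(c_*-\epsilon)\kappa^2\log_2^2n$.

### 9.2 Sparse random templates need polynomial degree

Fix $0<a<1/2$, put $\kappa=1/2-a$, and fix $0<b<\min\{a,\kappa/60\}$. Draw $\Gamma$ from $G(K,p)$ with $K=\lfloor n^a\rfloor$ and $p=n^{-b}$. The test may depend on $\Gamma$.

**Proposition 9.1.** *There are constants $c_1,c_2>0$, depending only on $a$, such that with probability $1-o(1)$ over $\Gamma$,*

$$\mathrm{Adv}_{n,\Gamma}\big(\lfloor c_1n^b\log^2n\rfloor\big)=o(1),\qquad \mathrm{Adv}_{n,\Gamma}\big(\lceil c_2n^b\log^2n\rceil\big)=1-o(1).$$

*Proof.* For a fixed set $U$ of size $v$ and $s=4/\kappa$, we have $\mathbb E\exp(s\,e(U))\le\exp(e^spv^2/2)$. Apply Markov's inequality with failure probability $n^{-2v}$, and take a union bound over $U$. With probability $1-o(1)$, every nonempty $U$ satisfies

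$$e(U)\le C_\kappa pv^2+(\kappa/2)v\log n,\qquad C_\kappa=e^s/(2s).$$

Use $\binom{N_1+N_2}{\le d}\le2^{N_2}\binom{N_1}{\le d}$ with $N_1=\lfloor C_\kappa pv^2\rfloor$, followed by Lemma 2.2. This gives

$$\log_2\Theta_\Gamma(d)\le(\kappa/2)\log n+1+\sqrt{2C_\kappa pd/c_*}.$$

For $d\le c_1p^{-1}\log^2n$ with $c_1$ small, the right side is at most $\kappa\log_2n$ for large $n$. Corollary 1.4(a) applies with $\sigma=K$ and $\epsilon=\kappa$.

For the second assertion, fix a set $U$ of size $v=\lceil4p^{-1}\log_2n\rceil$, which is at most $K$ for large $n$. With probability $1-o(1)$, it has $e(U)=(2+o(1))v\log_2n$. Take $d=e(U)=O(p^{-1}\log^2n)$. Then $\Theta_\Gamma(d)\ge2^{e(U)/v}\ge2n$, and Corollary 1.4(b) applies. $\square$

### 9.3 Induced and adversarial planting

Theorem 1.3 controls all assignments to the planted coordinates at once. Apply it to a clique on $K=o(\sqrt n)$ vertices. A test of degree at most $(c_*-\epsilon)\log_2^2(n/K^2)$ then keeps its value, with probability $1-o(1)$, under every modification of the graph inside a uniformly random $K$-set. The modification may depend on the entire null graph and on the test. In particular, the same lower bound holds for induced planting of any graph on $K$ vertices.

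## References

[1] *PTF Testing Lower Bounds for Planted Subgraphs.* AI-generated manuscript prompted by Z. Li, September 20, 2026.

[2] A. Buckser and A. S. Wein. Low-degree upper bounds in statistical testing. arXiv:2612.43765.

[3] X. Chen and S. Li. Rigorous low-degree implications for planted subgraph detection: noise and treewidth. arXiv:2608.06279.

[4] I. Diakonikolas, D. M. Kane, S. Liu, and T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

[5] I. Diakonikolas, P. Raghavendra, R. A. Servedio, and L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. arXiv:0909.5011.

[6] D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.

[7] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* **194** (2021), 475–495.

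[8] A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.

[9] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

[10] V. Kabanets, D. M. Kane, and Z. Lu. A polynomial restriction lemma with applications. *Proceedings of STOC*, 2017.

[11] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *Proceedings of CCC*, 2022.

[12] D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.

[13] J. Mardia, K. A. Verchand, and A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

[14] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, September 25, 2026, github.com/openai/math.

[15] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

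[16] X. Yu. Analysis of polynomial threshold functions on random regular graphs: computational complexity of detecting noisy random lifts. arXiv:2608.28539.

[17] X. Yu, I. Zadik, and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. *Mathematical Statistics and Learning* **8** (2025), 105–164.
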